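# THE EXACT ROLE OF THE SEPARATION OF CRITICAL VALUES IN THE CONVERGENCE OF THE NONCONVEX SYMMETRIC ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear convergence of the nonconvex symmetric ADMM is known under an error bound together with the separation of critical values. We determine what happens when the critical values are allowed to accumulate. One component of the objective is assumed convex, with a constraint matrix of full column rank, and the other smooth. We also assume the error bound, a standard parameter condition and boundedness of the iterates. Let $V$ be a compact set containing $0$ and the heights of the nearby critical values above the limit value. Convergence of the iterates is guaranteed if and only if, near $0$, the set $V$ has measure zero and the square roots of its gap lengths are summable. The worst-case complexity exponent, measured by the difference of consecutive iterates, is twice the local upper box dimension of $V$ at $0$. Linear convergence is guaranteed if and only if $0$ is isolated in $V$, and otherwise no last-iterate rate can be guaranteed. All lower bounds are attained by coercive problems in dimension seven with a global error bound. The results persist under sufficiently small relative errors in the subproblems.

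*2020 Mathematics Subject Classification.* 90C26, 49M27, 28A80.

*Key words and phrases.* Symmetric ADMM, nonconvex minimization, error bound, critical values, box dimension, iteration complexity.

## 1. Introduction

We study the problem
$$\min\ f(x)+g(y)\qquad \text{s.t.}\quad Ax-y-c=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, $g:\mathbb R^m\to\mathbb R$ is possibly nonconvex with an $L$-Lipschitz gradient, and $A\in\mathbb R^{m\times n}$ has full column rank. Its augmented Lagrangian is
$$L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y-c\rangle+\tfrac\beta2\|Ax-y-c\|^2 .$$
The symmetric ADMM with dual step sizes $\alpha,\theta$ generates $w^k=(x^k,y^k,\lambda^k)$ by
$$\begin{aligned}
x^{k+1}&=\arg\min_x L_\beta(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}&=\lambda^k-\alpha\beta(Ax^{k+1}-y^k-c),\\
y^{k+1}&=\arg\min_y L_\beta(x^{k+1},y,\lambda^{k+\frac12}),\\
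\lambda^{k+1}&=\lambda^{k+\frac12}-\theta\beta(Ax^{k+1}-y^{k+1}-c).
\end{aligned}\tag{2}$$

Jia, Gao, Cai and Han [8] obtained two rates for bounded sequences of (2). In general, the smallest of the first $k$ steps is $O(1/\sqrt k)$. The sequence converges R-linearly if, in addition, an error bound holds and the critical values of $L_\beta$ are separated, meaning that $L_\beta$ is locally constant on its critical set.

This pair of hypotheses goes back to Luo and Tseng [10] and has been used for many methods; see, for example, [13]. Li and Pong [9] showed that the pair implies the Kurdyka–Łojasiewicz (KL) property with exponent $1/2$. For the proximal gradient method, Wang et al. [12] weakened separation to a point-based condition. Analyses based directly on the KL property [3, 15] also rule out critical points that approach the limit with larger values. Bolte et al. [6, Section 6.2] observed that, because critical values need not be isolated, Hölderian error bounds do not imply the KL inequality for nonconvex functions.

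These results leave open what lies between the two rates of [8]. We ask: *under the error bound, how densely may the critical values accumulate before convergence is lost, and what does their accumulation cost?* We have not found this question in the literature.

Let $v^*=\lim L_\beta(w^k)$. Suppose that the critical values in $[v^*,v^*+1]$ attained near the accumulation points lie in $v^*+V$, where $V\subset[0,1]$ is compact and $0\in V$. Put $d_V(t)=\operatorname{dist}(t,V)$. For bounded sequences, under the error bound and the parameter condition of [8] with $\beta>L$, we prove the following for every such $V$.

1. Convergence of the iterates is guaranteed if and only if
$$\int_0^\eta \frac{dt}{\sqrt{d_V(t)}}<\infty\quad\text{for some }\eta\in(0,1]. \tag{G}$$
The integrand is $+\infty$ on $V$.
2. Apart from an initial phase independent of $\varepsilon$, the number of steps longer than $\varepsilon$ is at most a constant times $\int_0^1(\varepsilon^2+d_V(t))^{-1}dt$, and this order is attained. For a single sequence, the largest possible complexity exponent is twice the local upper box dimension of $V$ at $0$.
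3. R-linear convergence is guaranteed if and only if $0$ is isolated in $V$. Otherwise the last iterate can be arbitrarily slow.

For example, if $V=\{0\}\cup\{j^{-p}:j\ge1\}$ with $p>0$, convergence is guaranteed exactly when $p>1$. The guaranteed best-iterate rate is $k^{-(1+p)/2+o(1)}$, and this exponent is sharp.

The sufficiency in item 3 is essentially the result of [8]. The upper bounds in items 1 and 2 come from a Łojasiewicz-type inequality relative to the set $V$. Integrating a reciprocal slope to bound a length is familiar from KL theory [5].

The main work is the converse, Theorem 4.4. There the iterates wind around a snowflake arc that carries the critical points, and one extra variable removes unwanted critical points. Such arcs originate with Whitney [14], and we use Assouad's embedding [2]. Gap sums and box dimension were used to describe critical values of smooth functions by Bates and Norton [4] and by Yomdin [16]. Prescribing iterates and then interpolating a function is the method of [7]. Nonconvergent descent trajectories [1] and lower bounds in fixed dimension [7, 17] have been studied before. Here the examples must also satisfy an error bound and have prescribed critical values.

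Section 2 collects definitions and tools. Section 3 proves the upper bounds and Section 4 their sharpness. Section 5 treats inexact subproblems, and Section 6 concludes.

## 2. Preliminaries

We write $\Delta z^k=z^k-z^{k-1}$ and $s=\alpha+\theta$. The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$. Lebesgue measure on $\mathbb R$ is denoted by $|\cdot|$.

The set $\operatorname{crit}L_\beta$ of critical points, or KKT points, is the zero set of the continuous map
$$e(w)=\big(x-\operatorname{Prox}_f(x+A^T\lambda),\ \nabla g(y)+\lambda,\ Ax-y-c\big).$$

**Assumption 2.1.** The data are as in (1), and $\operatorname{crit}L_\beta\neq\emptyset$. For every $\zeta\in\mathbb R$ there are $\varepsilon_0,\tau>0$ such that
$$\operatorname{dist}(w,\operatorname{crit}L_\beta)\le\tau\|e(w)\|\quad\text{whenever }\|e(w)\|\le\varepsilon_0\text{ and }L_\beta(w)\le\zeta .$$

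**Assumption 2.2.** We have $\beta>L>0$, $\kappa:=1+\alpha-|\theta-1|>0$, and
$$\Big(\frac12-\frac{\alpha\theta}{s}-\frac{6\alpha^2(\theta-1)^2}{\kappa^2s}\Big)\beta^2-\frac L2\beta-\frac{3L^2s}{\kappa^2}>0 .$$

Note that $s\ge\kappa>0$. These are Assumptions 2.5 and 3.1 of [8], with $\beta>L$ added so that both subproblems of (2) are strongly convex.

Throughout, $V\subset[0,1]$ is a compact set containing $0$.

**Definition 2.3.** A *run* is a sequence generated by (2). It is *of type $V$* if it is bounded, $L_\beta(w^k)$ has a finite limit $v^*$, and its set of accumulation points has a neighborhood $U$ with
$$\{L_\beta(w)-v^*:\ w\in U\cap\operatorname{crit}L_\beta\}\cap[0,1]\subset V.$$
For a run we put
$$N(\varepsilon)=\#\{k\ge1:\|\Delta w^k\|>\varepsilon\},\qquad T(\varepsilon)=\inf\{k\ge1:\|\Delta w^k\|\le\varepsilon\}\le N(\varepsilon)+1 .$$

By Lemma 3.1 below, every bounded run is of type $[0,1]$ under Assumption 2.2. If the separation assumption of [8] also holds, compactness shows that it is of type $V$ for some finite $V$.

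The upper box dimension of a nonempty bounded set $E\subset\mathbb R$ is
$$\overline{\dim}\,E=\limsup_{r\downarrow0}\frac{\log\big(|\{t:\operatorname{dist}(t,E)\le r\}|/r\big)}{\log(1/r)} .$$
We set
$$V_\eta=V\cap[0,\eta],\qquad D(V)=\lim_{\eta\downarrow0}\overline{\dim}\,V_\eta,\qquad I_\eta(r)=\int_0^\eta\frac{dt}{r+d_V(t)} .$$
A *gap* of a compact set is a bounded component of its complement.

**Lemma 2.4.** (i) Condition (G) holds if and only if, for some $\eta>0$, we have $|V_\eta|=0$ and $\sum_J|J|^{1/2}<\infty$, where $J$ ranges over the gaps of $V_\eta$.

(ii) For $\eta\in(0,1]$,
$$\overline{\dim}\,V_\eta\le\limsup_{r\downarrow0}\frac{\log I_\eta(r)}{\log(1/r)}\le\overline{\dim}\,V_{2\eta}.$$

*Proof.* (i) Both conditions hold if $0$ is isolated in $V$. Otherwise we may take $\eta\in V$ and use $\int_Jd_V^{-1/2}=2\sqrt2\,|J|^{1/2}$.

(ii) Let $M(r)=|\{t\in[0,\eta]:d_V(t)\le r\}|$. Then $I_\eta(r)\ge M(r)/(2r)$, and $M(r)+2r$ is at least the measure of the $r$-neighborhood of $V_\eta$. Also $I_\eta(r)\ge\log(1+\eta/r)\to\infty$, since $d_V(t)\le t$. This proves the first inequality.

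For $t\in[0,\eta]$, the nearest points of $V$ lie in $V_{2\eta}$. Hence, if $D'>\overline{\dim}\,V_{2\eta}$, then $M(r)\le Cr^{1-D'}$ for $r\in(0,2]$. Splitting $[0,\eta]$ into $\{d_V\le r\}$ and the sets $\{2^{j-1}r<d_V\le2^jr\}$, $j\ge1$, gives
$$I_\eta(r)\le C\sum_{j\ge0}(2^jr)^{-D'}\le Cr^{-D'}.\qquad\square$$

A *$K$-jet* on $S\subset\mathbb R^d$ is a pair $\varphi:S\to\mathbb R$, $G:S\to\mathbb R^d$ such that $|\varphi|\le K$, $\|G\|\le K$, and for all $p,p'\in S$,
$$\|G(p')-G(p)\|\le K\|p'-p\|,\qquad|\varphi(p')-\varphi(p)-\langle G(p),p'-p\rangle|\le K\|p'-p\|^2 . \tag{3}$$

We use three classical results.

**Lemma 2.5.** Let $S\subset\mathbb R^d$ be nonempty and compact. In (i) and (ii), constants depend only on $d$.

(i) (Whitney extension [11, Ch. VI, Theorem 4].) For every $K$-jet on $S$ there is $W\in C^1(\mathbb R^d)$ with $W=\varphi$ and $\nabla W=G$ on $S$, such that $|W|$, $\|\nabla W\|$ and the Lipschitz constant of $\nabla W$ are at most $CK$.

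(ii) (Regularized distance [11, Ch. VI, Theorem 2].) There is a function $\rho\asymp\operatorname{dist}(\cdot,S)$ that is smooth off $S$ and satisfies $\|\nabla\rho\|\le C$ and $\|\nabla^2\rho\|\le C/\rho$ there.

(iii) (Snowflake arc [2].) There are $K_0\ge1$ and $\gamma:[0,1]\to\mathbb R^3$ with $\gamma(0)=0$ and
$$|t-t'|^{1/2}\le\|\gamma(t)-\gamma(t')\|\le K_0|t-t'|^{1/2}\quad\text{for all }t,t'\in[0,1].$$

## 3. The convergence of the symmetric ADMM without separation

Put $r^k=Ax^k-y^k-c$ and $\delta_k=(\|\Delta y^k\|^2+\|\Delta\lambda^k\|^2)^{1/2}$. Since the subproblems are strongly convex, a sequence is a run if and only if, for all $k\ge1$,
$$\Delta\lambda^k=-s\beta r^k-\alpha\beta\Delta y^k, \tag{4}$$
$$\nabla g(y^k)+\lambda^k=(1-\theta)\beta r^k, \tag{5}$$
$$A^T\mu^k\in\partial f(x^k),\qquad\mu^k:=\lambda^{k-1}-\beta(r^k+\Delta y^k). \tag{6}$$
In this section $C$ depends only on $\alpha,\theta,\beta,L,A$ and the constant $\tau$ of the error bound.

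By (4), $\|r^k\|+\|\mu^k-\lambda^k\|\le C\delta_k$. By (6), $x^k=\operatorname{Prox}_f(x^k+A^T\mu^k)$. Moreover, $A\Delta x^k=\Delta y^k+\Delta r^k$. Nonexpansiveness of $\operatorname{Prox}_f$, relation (5) and the rank condition therefore give
$$\|e(w^k)\|\le C\delta_k\quad(k\ge1),\qquad\|\Delta w^k\|\le C(\delta_{k-1}+\delta_k)\quad(k\ge2). \tag{7}$$

The first lemma is a variant of [8, Lemma 3.6]. We include its proof for completeness.

**Lemma 3.1.** Under Assumption 2.2, there are $c_1,c_2\ge0$ and $a>0$ such that
$$\mathcal F_k=L_\beta(w^k)+c_1\|\Delta\lambda^k\|^2+c_2\|\Delta y^k\|^2$$
satisfies
$$\mathcal F_k-\mathcal F_{k+1}\ge a\,\delta_{k+1}^2,\qquad k\ge1. \tag{8}$$
For a bounded run, $\delta_k\to0$, and $\mathcal F_k$ and $L_\beta(w^k)$ have a common finite limit $v^*$.

*Proof.* The $x$-step does not increase $L_\beta$. The function $L_\beta(x^{k+1},\cdot,\lambda^k)$ is $(\beta-L)$-strongly convex, with gradient $\alpha\beta(r^{k+1}+\Delta y^{k+1})$ at $y^{k+1}$. Changing the multiplier adds $-\langle\Delta\lambda^{k+1},r^{k+1}\rangle$. Eliminating $r^{k+1}$ by (4), we get
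$$L_\beta(w^{k+1})-L_\beta(w^k)\le-a_0\|\Delta y^{k+1}\|^2+\frac{\|\Delta\lambda^{k+1}\|^2}{s\beta},\qquad a_0=\frac{\beta-L}2-\frac{\alpha\theta\beta}s. \tag{9}$$

Subtracting (5) at consecutive indices and using (4) gives
$$(1+\alpha)\Delta\lambda^{k+1}=(1-\theta)\Delta\lambda^k-s\big(\nabla g(y^{k+1})-\nabla g(y^k)\big)+\alpha\beta(\theta-1)(\Delta y^{k+1}-\Delta y^k). \tag{10}$$
Let $\nu=|\theta-1|/(1+\alpha)<1$, $b_1=3s^2L^2/\kappa^2$ and $b_2=3\alpha^2\beta^2(\theta-1)^2/\kappa^2$. Since $(1+\alpha)(1-\nu)=\kappa$, convexity of $\|\cdot\|^2$ yields
$$\frac{\|\Delta\lambda^{k+1}\|^2-\nu\|\Delta\lambda^k\|^2}{1-\nu}\le(b_1+b_2)\|\Delta y^{k+1}\|^2+b_2\|\Delta y^k\|^2. \tag{11}$$

Assumption 2.2 says that $a_0>(b_1+2b_2)/(s\beta)$. Choose $b_0>1/(s\beta)$ with $a_0>b_0(b_1+2b_2)$. Adding $b_0$ times (11) to (9) gives (8) with
$$c_1=\frac{b_0\nu}{1-\nu},\qquad c_2=b_0b_2,\qquad a=\min\Big\{a_0-b_0(b_1+2b_2),\ b_0-\frac1{s\beta}\Big\}.$$
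The last assertion follows because $L_\beta$ is bounded below on bounded sets. $\square$

The next inequality replaces the separation assumption.

**Lemma 3.2.** Let Assumptions 2.1 and 2.2 hold, let the run be of type $V$, and put $E_k=\mathcal F_k-v^*\ge0$. For all large $k$,
$$\delta_{k+1}^2+d_V(t)\le C(E_k-E_{k+1})\qquad\text{for all }t\in[E_{k+1},E_k]. \tag{12}$$

*Proof.* We have $L_\beta(w^k)\le\mathcal F_1$ and $e(w^k)\to0$. By the error bound and (7), for large $k$ there is a critical point $\bar w=(\bar x,\bar y,\bar\lambda)$, depending on $k$, with $\|w^k-\bar w\|\le C\delta_k$. Convexity and (6) give
$$\langle\bar\lambda,A(x^k-\bar x)\rangle\le f(x^k)-f(\bar x)\le\langle\mu^k,A(x^k-\bar x)\rangle ,$$
and $\|\mu^k-\bar\lambda\|\le C\delta_k$. Also $g(y^k)-g(\bar y)=-\langle\bar\lambda,y^k-\bar y\rangle+O(\delta_k^2)$. Hence
$$L_\beta(w^k)-L_\beta(\bar w)=\langle\bar\lambda-\lambda^k,r^k\rangle+O(\delta_k^2)=O(\delta_k^2).$$
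Thus $v=L_\beta(\bar w)-v^*$ satisfies $|E_k-v|\le C\delta_k^2$.

For large $k$ we have $\bar w\in U$ and $v\le1$, so either $v\in V$ or $v<0$. As $0\in V$ and $E_k\ge0$, in both cases
$$d_V(E_k)\le C\delta_k^2 .$$
Finally, $d_V(t)\le d_V(E_{k+1})+E_k-E_{k+1}$ on $[E_{k+1},E_k]$, and (8) completes the proof. $\square$

**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold, and let $\{w^k\}$ be a run of type $V$.

(i) If (G) holds, then $\sum_k\|\Delta w^k\|<\infty$ and $w^k$ converges to a KKT point.

(ii) For each $\eta\in(0,1]$ there is $k_\eta$, depending on the run, such that
$$N(\varepsilon)\le k_\eta+C\,I_\eta(\varepsilon^2)\qquad\text{for all }\varepsilon>0 .$$
Consequently, for every $D'>D(V)$,
$$N(\varepsilon)=O(\varepsilon^{-2D'}),\qquad\min_{j\le k}\|\Delta w^j\|=O\big(k^{-1/(2D')}\big).$$

(iii) If $0$ is isolated in $V$, then $\mathcal F_k$ converges Q-linearly and $w^k$ converges R-linearly.

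*Proof.* Fix $\eta$, and take $k_0$ such that (12) and $E_k\le\eta$ hold for $k\ge k_0$.

(i) By (12),
$$\delta_{k+1}\le C(E_k-E_{k+1})^{1/2}\le C\int_{E_{k+1}}^{E_k}d_V(t)^{-1/2}dt .$$
Summing over $k\ge k_0$, with $\eta$ as in (G), gives $\sum\delta_k<\infty$. The conclusion follows from (7) and the continuity of $e$.

(ii) If $k\ge k_0$ and $\delta_{k+1}>\varepsilon$, then (12) gives
$$\int_{E_{k+1}}^{E_k}\frac{dt}{\varepsilon^2+d_V(t)}\ge\frac1C .$$
So there are at most $CI_\eta(\varepsilon^2)$ such indices. By (7), $\|\Delta w^k\|>\varepsilon$ forces $\delta_{k-1}$ or $\delta_k$ to exceed $\varepsilon/C$. Replacing $\varepsilon$ by $\varepsilon/C$ changes $I_\eta(\varepsilon^2)$ by a bounded factor, which proves the first bound.

Lemma 2.4(ii), with $\eta$ small, now gives $N(\varepsilon)=O(\varepsilon^{-2D'})$. If $\min_{j\le k}\|\Delta w^j\|=2\varepsilon>0$, then $k\le N(\varepsilon)$, which gives the rate.

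(iii) Here $d_V(t)=t$ for small $t\geq0$. Hence $E_{k+1}\le C(E_k-E_{k+1})$ for large $k$, which is Q-linear convergence. By (8) and (7), $\|\Delta w^k\|$ decays geometrically. $\square$

## 4. The sharpness of the convergence results

In this section Assumption 2.2 is in force. Unless stated otherwise, constants depend only on $\alpha,\theta,\beta,L$, and in particular not on $V$. We use problems of the form
$$A=I,\qquad c=0,\qquad f(x)=H(x)+\tfrac L2\|x\|^2,\qquad g(y)=-\tfrac L2\|y\|^2, \tag{13}$$
where $\nabla H$ is $(L/2)$-Lipschitz. Then $f$ is smooth and strongly convex, and $H$ is the objective on the feasible set. The critical points of $L_\beta$ are the triples $(\bar x,\bar x,L\bar x)$ with $\nabla H(\bar x)=0$, and their values are $H(\bar x)$.

We first parametrize runs. Put
$$a_1=\frac{1-s-L/\beta}s,\qquad a_2=\frac{\beta(1-\alpha)(1-\theta)}s,\qquad\omega=\frac\beta s\Big(s-\alpha\theta-\frac{L^2}{\beta^2}\Big).$$
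Assumption 2.2 and $\kappa\le s$ give $s/2-\alpha\theta>3L^2/\beta^2$. Hence $\omega>0$.

**Lemma 4.1.** Given $\{z^k\}_{k\ge-1}$, define for $k\ge0$
$$x^k=z^k+a_1\Delta z^k,\qquad y^k=z^k+\frac{1-\theta}s\Delta z^k,\qquad\lambda^k=Ly^k+(1-\theta)\beta(x^k-y^k).$$
This sequence is a run for (13), provided that
$$\nabla H(x^k)=-\omega\Delta z^k-a_2(\Delta z^k-\Delta z^{k-1}),\qquad k\ge1. \tag{14}$$
Moreover, $L_\beta(w^k)=H(x^k)+O(\|\Delta z^k\|^2)$.

*Proof.* Relation (5) holds by definition. We have $r^k=-s^{-1}(\alpha+L/\beta)\Delta z^k$, so
$$sr^k+(1-\theta)\Delta r^k=-(\alpha+L/\beta)\Delta y^k .$$
This is (4). Next,
$$\mu^k-Lx^k=(1-\theta)\beta r^{k-1}-(\beta+L)(r^k+\Delta y^k).$$
Substitution shows that this equals the right side of (14), so (14) is (6). Finally,
$$L_\beta(w^k)=H(x^k)+\big(\tfrac L2+(\theta-\tfrac12)\beta\big)\|r^k\|^2 .\qquad\square$$

With one extra variable, an error bound that holds only on the interpolation set can be made global.

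**Lemma 4.2.** Let $S\subset\{p\in\mathbb R^d:\|p\|\le K\}$ be compact, and let $(\varphi,G)$ be a $K$-jet on $S$. Suppose that $Z=\{p\in S:G(p)=0\}$ is nonempty and that $\operatorname{dist}(p,Z)\le K\|G(p)\|$ on $S$. Then there is a coercive $\Psi\in C^1(\mathbb R^{d+1})$ with the following properties, where $C$ depends only on $d$ and $K$.

(i) $\nabla\Psi$ is $C$-Lipschitz. For $p\in S$, $\Psi(p,0)=\varphi(p)$ and $\nabla\Psi(p,0)=(G(p),0)$.

(ii) The critical set of $\Psi$ consists of $Z\times\{0\}$ and one further point, where $\Psi<-K$.

(iii) $\operatorname{dist}(\cdot,\operatorname{crit}\Psi)\le C\|\nabla\Psi\|$ on $\mathbb R^{d+1}$.

*Proof.* Take $W$ and $\rho$ from Lemma 2.5, and put $S_0=S\times\{0\}$. For $(p,\xi)\in\mathbb R^d\times\mathbb R$ let
$$R(p,\xi)=\sqrt{\rho(p)^2+\xi^2}\asymp\operatorname{dist}((p,\xi),S_0),\qquad\Psi_0(p,\xi)=W(p)+\xi R(p,\xi).$$

We use the following observation. Suppose that a function is $O(\operatorname{dist}^2)$ with respect to a closed set, and that off this set its gradient is $O(\operatorname{dist})$ and locally $C$-Lipschitz. Then the function has a globally Lipschitz gradient that vanishes on the set. To see this, distinguish whether the segment between two points meets the set.

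The observation applies first to $\rho^2$. Thus $R^2$ has a Lipschitz gradient of size $O(R)$. Off $S_0$ we get $\|\nabla R\|\le C$ and, almost everywhere, $\|\nabla^2R\|\le C/R$. Since $|\xi|\le R$, the observation applies also to $\xi R$. Hence $\Psi_0$ satisfies (i), and off $S_0$,
$$\partial_\xi\Psi_0=R+\xi^2/R\ge R .$$

To obtain coercivity, choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ such that

- $\chi_1(p)=1$ for $\|p\|\le K+1$, and $\chi_1(p)=0$ for $\|p\|\ge K+2$;
- $\chi_2(\xi)=1$ for $|\xi|\le1$, $\chi_2(\xi)=0$ for $|\xi|\ge2$, and $\xi\chi_2'(\xi)\le0$.

Let $\chi=\chi_1\chi_2$, $\mathcal B=\{\|p\|\le K+2,\ |\xi|\le2\}$ and $P=\|p\|^2+\xi^2+2M\xi$. Choose $M\ge3$, depending only on $d$ and $K$, so that $M^2>K$ and $\xi(P-\Psi_0)\ge0$ on $\mathcal B\cap\{|\xi|\ge1\}$. Define
$$\Psi=\chi\Psi_0+(1-\chi)P .$$
This function is coercive and satisfies (i). Outside $\mathcal B$ its gradient is $2(p,\xi+M)$. There (iii) holds, and the only critical point is $(0,-M)$, with value $-M^2$.

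On $\mathcal B$ we have $\chi_1\chi_2'(\Psi_0-P)\ge0$, and therefore
$$\partial_\xi\Psi\ge\chi R+2(1-\chi)\ge C^{-1}\operatorname{dist}(\cdot,S_0).$$
Let $X\in\mathcal B$, and let $(p,0)$ be a nearest point of $S_0$. Then $\|X-(p,0)\|\le C\|\nabla\Psi(X)\|$. By (i), also $\|G(p)\|\le C\|\nabla\Psi(X)\|$. Hence
$$\operatorname{dist}(X,Z\times\{0\})\le\|X-(p,0)\|+K\|G(p)\|\le C\|\nabla\Psi(X)\| .$$
This proves (ii) and (iii). $\square$

Call $q:[0,1]\to\mathbb R$ a *profile for $V$* if it is $2$-Lipschitz, positive on $(0,1]$, and
$$d_V(t)\le q(t)\le2t .$$
The number $q(t)$ will be, up to constants, the squared step length at level $t$. No constant below depends on $q$. Put
$$Z=\gamma(V)\times\{(0,0)\}\times[-1,1]\subset\mathbb R^6 .$$

**Lemma 4.3.** For every profile $q$ there are $W\in C^1(\mathbb R^6)$ and a solution $\Gamma:[0,\infty)\to\mathbb R^6$ of $\Gamma'=-\nabla W(\Gamma)$ with the following properties.

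(i) $|W|$, $\|\nabla W\|$, $\|\Gamma\|$ and the Lipschitz constant of $\nabla W$ are at most $C$. On $Z$ we have $\nabla W=0$ and $W(\gamma(v),0,0,\cdot)=v$.

(ii) Along $\Gamma$, the value $t=W(\Gamma(\sigma))$ decreases strictly from $1$ to $0$, and
$$\|\nabla W(\Gamma(\sigma))\|\asymp\operatorname{dist}(\Gamma(\sigma),Z)\asymp\sqrt{q(t)},\qquad\int_t^1\frac{dt'}{q(t')}\asymp\sigma .$$

(iii) The first five coordinates of $\Gamma$ tend to $0$. If $\int_0^1q^{-1/2}=\infty$, the sixth accumulates at every point of $[-1,1]$.

*Proof.* Let $t(u)$ solve $t'=-q(t)$, $t(0)=1$. Then $t(u)$ is positive, decreases to $0$, and satisfies $u=\int_{t(u)}^1q^{-1}$. Put $\ell(u)=\sqrt{q(t(u))}\le\sqrt2$. Since $q$ is $2$-Lipschitz, $|\ell'|\le\ell$ almost everywhere. Hence
$$\ell(u')\le e^{|u'-u|}\ell(u). \tag{15}$$

*The curve.* Let $\iota=(24K_0)^{-2}$, and fix a smooth probability density $\phi$ supported in $[0,\iota]$. Define
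$$\tilde\gamma(u)=\int\gamma(t(u+v))\phi(v)\,dv,\qquad\tilde\ell(u)=\int\ell(u+v)\phi(v)\,dv,$$
$$X(u)=\Big(\tilde\gamma(u),\ \tilde\ell(u)\cos u,\ \tilde\ell(u)\sin u,\ \sin\int_0^u\ell\Big).$$
By (15), $\|\gamma(t(u+v))-\gamma(t(u))\|\le eK_0\sqrt\iota\,\ell(u)\le\ell(u)/8$ for $v\in[0,\iota]$. Consequently
$$\|\tilde\gamma(u)-\gamma(t(u))\|\le\ell(u)/8,\qquad\tilde\ell\asymp\ell . \tag{16}$$
Differentiating the kernel, whose derivatives have integral zero, shows that the first two derivatives of $\tilde\gamma$ and $\tilde\ell$ are $O(\ell)$. The fourth and fifth coordinates give $\|X'\|\ge\tilde\ell$. Thus $\|X'\|\asymp\ell$, and $X'$ is locally Lipschitz with $\|X''\|\le C\ell$ almost everywhere.

Put $G=-\ell^2X'/\|X'\|^2$. Then
$$\|G\|\asymp\ell,\qquad\|G'\|\le C\ell\ \text{ a.e.},\qquad\langle G,X'\rangle=-\ell^2=t' . \tag{17}$$
The fourth and fifth coordinates also give $\operatorname{dist}(X(u),Z)\ge\tilde\ell(u)$. In the other direction, (16) gives
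$$\operatorname{dist}(X(u),Z)\le K_0\sqrt{d_V(t(u))}+C\ell(u)\le C\ell(u),$$
because $d_V\le q$. So $\operatorname{dist}(X(u),Z)\asymp\ell(u)\to0$, and $X([0,\infty))\cup Z$ is compact.

*The jet.* Assign the value $t(u)$ and the gradient $G(u)$ to $X(u)$. Assign the value $v$ and the gradient $0$ to $(\gamma(v),0,0,\cdot)\in Z$. We check (3) for four kinds of pairs. The distance estimates also show that the assignment is unambiguous.

(a) Let $0<|u'-u|\le1$. The fourth and fifth coordinates give
$$\|X(u')-X(u)\|\ge\tilde\ell(u)\sin|u'-u|\ge C^{-1}\ell(u)|u'-u| .$$
By (15) and (17), $\|G(u')-G(u)\|\le C\ell(u)|u'-u|$, and
$$|t(u')-t(u)-\langle G(u),X(u')-X(u)\rangle|=\Big|\int_u^{u'}\langle G(v)-G(u),X'(v)\rangle dv\Big|\le C\ell(u)^2|u'-u|^2 .$$

(b) Let $|u'-u|\ge1$, and put $\Theta=|t(u')-t(u)|=|\int_u^{u'}\ell^2|$. By (15), both $\ell(u)$ and $\ell(u')$ are at most $2\sqrt\Theta$. By (16),
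$$\|X(u')-X(u)\|\ge\sqrt\Theta-\tfrac18(\ell(u)+\ell(u'))\ge\tfrac12\sqrt\Theta .$$
Both gradients are $O(\sqrt\Theta)$, so (3) follows.

(c) Let $p\in Z$ have value $v$. Then $\|G(u)\|\le C\ell(u)\le C\|X(u)-p\|$. By (16),
$$|t(u)-v|^{1/2}\le\|X(u)-p\|+\ell(u)/8\le C\|X(u)-p\| .$$

(d) If $p,p'\in Z$ have values $v,v'$, then $|v-v'|\le\|p-p'\|^2$.

Lemma 2.5(i) now supplies $W$. Define $u(\sigma)$ by $u'=\ell(u)^2/\|X'(u)\|^2\asymp1$ and $u(0)=0$, and let $\Gamma(\sigma)=X(u(\sigma))$. Then $\Gamma'=-G=-\nabla W(\Gamma)$, and (i) and (ii) follow. Assertion (iii) follows from (16), $\ell\to0$ and $\int_0^\infty\ell\,du=\int_0^1q^{-1/2}dt$. $\square$

We now convert this curve into an exact run.

**Theorem 4.4.** Let Assumption 2.2 hold, and let $q$ be a profile for $V$. There is a problem (13) in $\mathbb R^7$, with $H$ coercive, that has the following properties.

(i) $\operatorname{dist}(w,\operatorname{crit}L_\beta)\le C\|e(w)\|$ for all $w$. The critical values of $L_\beta$ are the points of $V$ and one negative number.

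(ii) There are a run with $\|w^k\|\le C$ and numbers $1>t_1>t_2>\cdots\to0$ such that, for $k\ge1$,
$$L_\beta(w^k)\asymp t_k,\qquad\|\Delta w^k\|^2\asymp q(t_k),\qquad\int_{t_k}^1\frac{dt}{q(t)}\asymp k . \tag{18}$$
This run is of type $V$, and each of its accumulation points $\bar w$ satisfies $\|w^k-\bar w\|^2\ge t_k/C$.

(iii) If $\int_0^1q^{-1/2}=\infty$, the accumulation points of $\{x^k\}$ form a nondegenerate segment.

*Proof.* Take $W$ and $\Gamma$ from Lemma 4.3, and let $h\in(0,1]$ be small. Until $h$ is fixed, all constants are independent of it. For $k\ge-1$ put
$$\Gamma_k=\Gamma((k+1)h),\qquad t_k=W(\Gamma_k),\qquad\ell_k=\|\nabla W(\Gamma_k)\|\asymp\sqrt{q(t_k)} .$$
Since $\nabla W$ is $C$-Lipschitz, Gronwall's inequality gives
$$\ell_{k+1}=(1+O(h))\ell_k,\qquad\Delta\Gamma_k=-h\nabla W(\Gamma_k)+O(h^2\ell_k),\qquad\Delta\Gamma_k-\Delta\Gamma_{k-1}=O(h^2\ell_k). \tag{19}$$
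For $k\ge1$ define
$$p_k=\Gamma_k+a_1\Delta\Gamma_k,\qquad G_k=-\frac1h\Big(\Delta\Gamma_k+\frac{a_2}\omega(\Delta\Gamma_k-\Delta\Gamma_{k-1})\Big).$$
For small $h$, (19) and Lemma 4.3(ii) imply
$$\|G_k-\nabla W(p_k)\|\le Ch\ell_k,\qquad\|G_k\|\asymp\operatorname{dist}(p_k,Z)\asymp\ell_k . \tag{20}$$

*The points $p_k$ are separated.* Taylor's formula gives
$$W(p_k)=t_k-a_1h\ell_k^2+O(h^2\ell_k^2),\qquad t_k-t_{k+1}=h\ell_k^2+O(h^2\ell_k^2). \tag{21}$$
Hence $W(p_k)-W(p_{k+1})\ge h\ell_k^2/2$ for small $h$. For $j\ne k$ it follows that
$$C^{-1}h\ell_k^2\le|W(p_j)-W(p_k)|\le C\ell_k\|p_j-p_k\|+C\|p_j-p_k\|^2 .$$
Therefore $\|p_j-p_k\|\ge h\ell_k/C$.

*The problem.* The set $S=Z\cup\{p_k:k\ge1\}$ is compact. On $S$, prescribe the values of $W$, the gradient $G_k$ at $p_k$, and the gradient $0$ on $Z$. These data differ from the jet of $W$ only in the gradients at the points $p_k$. By (20) and the separation just proved,
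$$\|G_k-\nabla W(p_k)\|\le C\operatorname{dist}(p_k,S\setminus\{p_k\}).$$
They therefore form a $C$-jet. By (20), Lemma 4.2 applies with a constant independent of $h$, and it yields $\Psi$ on $\mathbb R^7$. Set
$$b=\sqrt{\omega h},\qquad H(x)=\Psi(bx),\qquad z^k=(\Gamma_k,0)/b .$$
The Lipschitz constant of $\nabla H$ is at most $Ch$, hence at most $L/2$ for small $h$.

Define $w^k$ as in Lemma 4.1. Then $bx^k=(p_k,0)$ and $\nabla H(x^k)=b(G_k,0)$ for $k\ge1$. Since $b^2=\omega h$, this is exactly (14). Thus $\{w^k\}$ is a run.

We have $\|\Delta z^k\|^2=O(h\ell_k^2)$ and $\ell_k^2\le Ct_k$. By (21) and Lemma 4.1, both $H(x^k)$ and $L_\beta(w^k)$ equal $(1+O(h))t_k$. By (19), $\|\Delta y^k\|=(1+O(h))h\ell_k/b$ and $\|\Delta w^k\|\le Ch\ell_k/b$. Now fix $h$ small enough for all the preceding steps and for these factors $1+O(h)$ to lie in $[\frac12,2]$. It depends only on $\alpha,\theta,\beta,L$. Together with Lemma 4.3, the estimates give (18) and $\|w^k\|\le C$.

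By Lemma 4.3(iii), every accumulation point $\bar x$ of $\{x^k\}$ satisfies
$$b\bar x\in\{0\}^5\times[-1,1]\times\{0\}.$$
At such a point $H$ and $\nabla H$ vanish, so $t_k\le CH(x^k)\le C\|x^k-\bar x\|^2$. Since $\Gamma'\to0$, the sequence $\{p_k\}$ has the same accumulation points as $\Gamma$. This proves (iii).

*The error bound.* Write $e(w)=(e_x,e_y,e_\lambda)$. Then $\nabla f(x-e_x)=\lambda+e_x$, so $\|\nabla f(x)-\lambda\|\le C\|e_x\|$. Hence
$$\nabla H(x)=(\nabla f(x)-\lambda)+e_y-Le_\lambda=O(\|e(w)\|).$$
By Lemma 4.2(iii), $H$ has a critical point $\bar x$ with $\|x-\bar x\|\le C\|e(w)\|$. As $y=x-e_\lambda$ and $\lambda=Ly+e_y$, we obtain $\|w-(\bar x,\bar x,L\bar x)\|\le C\|e(w)\|$.

Finally, Lemmas 4.2(ii) and 4.3(i) identify the critical values. Since $v^*=0$, the run is of type $V$. $\square$

**Theorem 4.5.** Let Assumption 2.2 hold. Each of the following is realized by a problem and a run of type $V$ as in Theorem 4.4.

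(i) If (G) fails, the run does not converge.

(ii) For any given $\varepsilon\in(0,1/2]$, the run satisfies $T(\varepsilon/C)\ge I_1(\varepsilon^2)/C$.

(iii) The run satisfies $\displaystyle\limsup_{\varepsilon\downarrow0}\frac{\log T(\varepsilon)}{\log(1/\varepsilon)}=2D(V)$.

(iv) If $0$ is not isolated in $V$ and $\vartheta_k\to0$ is any given positive sequence, then for infinitely many $k$ we have $L_\beta(w^k)-v^*\ge\vartheta_k$ and $\|w^k-\bar w\|\ge\vartheta_k$ for every accumulation point $\bar w$.

*Proof.* Given $\eta_0=1$ and $0<\eta_j\le\eta_{j-1}/2$ for $j\ge1$, put
$$q_0(t)=\inf_{j\ge1}\big(\eta_j+\max\{t-\eta_{j-1},0\}\big),\qquad q=d_V+q_0 .$$
The function $q_0$ is $1$-Lipschitz, and $q_0(t)\le t$. If $t\ge2\eta_j$, every term of the infimum is at least $\eta_j$. Hence $q$ is a profile, and
$$q\le\eta_j+d_V\ \text{ on }[0,\eta_{j-1}],\qquad q\ge\eta_j\ \text{ on }[2\eta_j,1]. \tag{22}$$
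In each case we choose the $\eta_j$ successively and apply Theorem 4.4. Its constants do not depend on these choices.

(i) Since (G) fails, monotone convergence allows us to choose $\eta_j$ with
$$\int_0^{\eta_{j-1}}(\eta_j+d_V)^{-1/2}\ge j .$$
By (22), $\int_0^1q^{-1/2}=\infty$, and Theorem 4.4(iii) applies.

(ii) By (18) and (22), there is a constant $C_1$ such that $\|\Delta w^k\|>\sqrt{\eta_j}/C_1$ whenever $t_k\ge2\eta_j$. Thus $k=T(\sqrt{\eta_j}/C_1)$ satisfies $t_k<2\eta_j$, and
$$Ck\ge\int_{2\eta_j}^{\eta_{j-1}}\frac{dt}{\eta_j+d_V(t)}\ge I_{\eta_{j-1}}(\eta_j)-2 .$$
Since $k\ge1$, this gives
$$T(\sqrt{\eta_j}/C_1)\ge I_{\eta_{j-1}}(\eta_j)/C . \tag{23}$$
Take $j=1$ and $\eta_1=\varepsilon^2$.

(iii) By Lemma 2.4(ii), we can choose $\eta_j$ with $I_{\eta_{j-1}}(\eta_j)\ge\eta_j^{-D(V)+1/j}$. Then (23) shows that the upper limit is at least $2D(V)$. Theorem 3.3(ii) gives the reverse inequality.

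(iv) By Theorem 4.4(ii) and $t_k\le1$, there is a constant $C_2$ such that $L_\beta(w^k)$ and $\|w^k-\bar w\|$ are at least $t_k/C_2$, while $\int_{t_k}^1q^{-1}\le C_2k$. Given $\eta_{j-1}$, choose $v_j\in V\cap(0,\eta_{j-1})$, and then $k_j\ge j$ with $\vartheta_{k_j}\le v_j/C_2$. Since $d_V(t)\le t-v_j$ for $t\ge v_j$, we can take $\eta_j$ so small that
$$\int_{v_j}^{\eta_{j-1}}\frac{dt}{\eta_j+d_V(t)}\ge\log\Big(1+\frac{\eta_{j-1}-v_j}{\eta_j}\Big)>C_2k_j .$$
By (22), $t_{k_j}>v_j$. Both inequalities therefore hold at $k=k_j$. $\square$

Theorems 3.3 and 4.5 together give the classification.

**Corollary 4.6.** Fix $\alpha,\theta,\beta,L$ satisfying Assumption 2.2. Consider all runs of type $V$, for all problems of any dimension that satisfy Assumption 2.1.

(i) They all converge if and only if (G) holds.

(ii) The maximum over these runs of $\limsup_{\varepsilon\downarrow0}\log T(\varepsilon)/\log(1/\varepsilon)$ is $2D(V)$.

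(iii) They all converge R-linearly if and only if $0$ is isolated in $V$.

**Remark 4.7.** Lemma 2.4(i) and the standard values of the box dimension give the following examples.

| $V$ | Convergence guaranteed | Complexity exponent |
|---|---|---|
| $\{0\}\cup\{2^{-j}:j\ge0\}$ | yes | $0$ |
| $\{0\}\cup\{j^{-p}:j\ge1\}$, $p>0$ | exactly for $p>1$ | $2/(1+p)$ |
| central Cantor set of ratio $r<1/2$ | exactly for $r<1/4$ | $\log4/\log(1/r)$ |
| $\{0\}\cup\{1/\log j:j\ge3\}$ | no | $2$ |

The last row shows that the error bound alone does not improve the exponent of the $O(1/\sqrt k)$ rate in [8], even if the critical values have only one accumulation point.

If $0$ is not isolated in $V$, then in Theorem 4.4 every accumulation point of the run is a limit of critical points whose values decrease to $v^*$. The KL property of $L_\beta$ and point-based separation both fail there. Theorem 3.3(i) nevertheless gives convergence whenever (G) holds.

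## 5. The convergence of the inexact symmetric ADMM

Suppose now that the subproblems of (2) are solved only up to residuals
$$d_1^k\in\partial_xL_\beta(x^k,y^{k-1},\lambda^{k-1}),\qquad d_2^k=\nabla_yL_\beta(x^k,y^k,\lambda^{k-\frac12})$$
that satisfy
$$\|d_1^k\|\le\sigma\|\Delta x^k\|,\qquad\|d_2^k\|\le\sigma\|\Delta y^k\| . \tag{24}$$
The relative error criteria of [8, Algorithm 1], with tolerances $\sigma_1,\sigma_2$, imply (24) with $\sigma^2=\max\{\sigma_1,\sigma_2\}$.

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold. There is $\bar\sigma>0$, depending only on $\alpha,\theta,\beta,L,A$, such that Theorem 3.3 holds, with adjusted constants in $\mathcal F_k$, for all sequences of type $V$ satisfying (24) with $\sigma\le\bar\sigma$. The lower bounds of Theorem 4.5 hold for every $\sigma\ge0$.

*Proof.* Exact runs satisfy (24), which proves the second assertion.

For the first, let $\sigma\le1$. Relation (4) is unchanged, the right side of (5) gains $d_2^k$, and (6) becomes $A^T\mu^k+d_1^k\in\partial f(x^k)$. By strong convexity of the two subproblems, (9) holds with
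$$-\Big(\frac\beta2\lambda_{\min}(A^TA)-\sigma\Big)\|\Delta x^{k+1}\|^2+\sigma\|\Delta y^{k+1}\|^2$$
added to its right side. The right side of (10) gains $s(d_2^{k+1}-d_2^k)$, so (11) holds with $b_2+C\sigma$ in place of $b_2$. The inequalities used to choose $b_0$ are strict. For small $\sigma$, the proof of Lemma 3.1 therefore gives
$$\mathcal F_k-\mathcal F_{k+1}\ge a'\|\Delta w^{k+1}\|^2$$
with some $a'>0$.

Redefine $\delta_k=\|\Delta w^k\|$. Then (7) remains valid, because both residuals are $O(\delta_k)$. In Lemma 3.2, the upper bound for $f(x^k)-f(\bar x)$ gains the term $\langle d_1^k,x^k-\bar x\rangle=O(\delta_k^2)$, so (12) remains valid. The proof of Theorem 3.3 uses only (7), (8) and (12). $\square$

## 6. Conclusions

For bounded sequences of the symmetric ADMM under Assumptions 2.1 and 2.2, the worst-case behavior is determined by the critical values just above the limit value. The gap condition (G) decides convergence, the local box dimension gives the complexity exponent, and isolation of the limit value from above decides linear convergence.

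The examples lie in dimension seven, use particular initial points, and have gradients that are only asserted to be Lipschitz. We have not determined the smallest dimension in which the classification holds, or how it changes for random initial points.
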